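\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\dist}{{\rm dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}_{[k]}}

\begin{document}

\title{A short convergence proof for the stochastic halfspace approximation method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Stochastic Halfspace Approximation Method (SHAM) of Singh and Necoara, which minimizes a smooth convex function under nonsmooth convex constraints by alternating a gradient step with a relaxed projection onto a random halfspace. We give a short proof of its main recurrence, with the original assumptions and constants. Completing a square at the unprojected gradient step reduces the analysis to the triangle inequality and one textbook property of projections. The rates $\mathcal{O}(1/\sqrt{k})$ for convex and $\mathcal{O}(1/k)$ for strongly convex objectives then follow by summation. We also close a gap in the original summation, caused by the sign of the optimality gap, and show by examples that some constants in the rates have to change.
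\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} convex problems in control and learning have so many constraints that an algorithm can afford to examine only one of them per iteration. The model studied here is
\begin{equation}\label{eq:prob}
f^*=\min_{x\in\Y}\; f(x)\quad\text{subject to}\quad h_j(x)\le 0\quad\forall j\in[m],
\end{equation}
where $[m]=\{1,\dots,m\}$, the functions $f,h_j:\R^n\to\R$ are convex, $f$ is smooth, and $\Y\subseteq\R^n$ is closed and convex. Singh and Necoara \cite{SinNec:25} proposed SHAM for this problem. Their central result is a one-step recurrence that couples optimality and feasibility \cite[Theorem 4.5]{SinNec:25}, and their rates \cite[Theorems 4.6 and 4.8]{SinNec:25} are obtained by summing it. The original proof of the recurrence rests on five lemmas and a long expansion of inner products. Our aim is to replace it by a direct argument.

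\medskip
\noindent\textbf{Related work.} Random subgradient steps for convex inequalities were studied by Polyak \cite{Pol:01} and combined with gradient steps by Nedi\'c \cite{Ned:11}; see also \cite{NedNec:19,NecSin:22}. In these methods the constraint is linearized at the point being corrected. The same is true in the recent paper \cite{ChaNed:26}, whose basic inequality (Lemma 4.3 there) evaluates $f$ before the feasibility step. Hutchinson and Alizadeh \cite{HutAli:25} treat one deterministic constraint, linearized at the current iterate, in an online setting. Their regret proof uses only that the halfspace contains the comparison point, and we share this viewpoint. They also observe that the analysis in \cite{SinNec:25} needs $f(x_k)\ge f^*$. The analyses in \cite{ChaNed:26,HutAli:25} do not cover the recurrence of \cite{SinNec:25}, which evaluates $f$ after the feasibility step and allows a whole segment of linearization points.

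Our tools are classical. The inequality for relaxed projections can be found in \cite{BauBor:96}, and completing the square is familiar from proximal gradient methods \cite{BecTeb:09}. Passing from the most violated constraint to a sampled one follows \cite{Ned:11,YanYue:24,SinNec:25}. Negative optimality gaps are absorbed by Young's inequality as in \cite{NedNec:19}, and the weighted summation is that of \cite{NedNec:19,SinNec:25}.

\medskip
\noindent\textbf{Contributions.} The paper contains the following results.\\
$(i)$ We prove the main recurrence exactly as stated in \cite{SinNec:25} (Theorem \ref{th:main}). The simplification comes from bounding the objective at the new iterate by its squared distance to the unprojected gradient step. The three projections of an iteration then enter only through distances. Thus we need no cross terms between the steps, no explicit formula for the halfspace projection, no separate treatment of zero subgradients, and no regularity lemma for the linearized sets.\\
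$(ii)$ We derive all the convergence orders of \cite{SinNec:25}, for the same stepsizes and averages, without assuming $f(x_k)\ge f^*$. In the convex case the squared infeasibility improves from $\mathcal{O}(\ln k/\sqrt{k})$ to $\mathcal{O}(\ln^2 k/k)$.\\
$(iii)$ Our explicit rate bounds differ from those printed in \cite{SinNec:25} by a summation index and by a larger constant wherever the sign of the gap was used. We give counterexamples to the uncorrected bounds.

\medskip
\noindent\textbf{Content.} Sections II and III recall the assumptions and the algorithm. Section IV proves the recurrence and the rates. Section V contains the counterexamples, on which no proof depends.

\section{Notations and assumptions}

\noindent Let $\X=\{x\in\Y: h_j(x)\le0\ \forall j\in[m]\}$ be the feasible set, and let $\X^*$ be the optimal set, assumed nonempty. We write $\Pi_C$ for the projection onto a closed convex set $C$, and $(s)_+=\max(s,0)$. For $\Delta\in\partial h_j(x)$, put
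\[
\cL(h_j;x;\Delta)=\{y\in\R^n: h_j(x)+\langle\Delta,y-x\rangle\le0\}.
\]
By the subgradient inequality, this closed convex set contains $\X$. In particular it is nonempty, so for $\Delta=0$ it equals $\R^n$, in agreement with the convention of \cite{SinNec:25}. All assumptions below are those of \cite{SinNec:25}.

\begin{assumption}\label{as:f}
There are $\mu\ge0$ and $L_f>0$ such that, for all $x,y\in\Y$,
\begin{equation}\label{eq:f}
\frac{\mu}{2}\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac{L_f}{2}\|y-x\|^2 .
\end{equation}
\end{assumption}

\begin{assumption}\label{as:h}
There is $B_h>0$ such that $\|\Delta\|\le B_h$ for all $j\in[m]$, $x\in\Y$ and $\Delta\in\partial h_j(x)$.
\end{assumption}

\begin{assumption}\label{as:reg}
There is $c>0$ such that $\dist(x,\X)\le c\max_{j\in[m]}(h_j(x))_+$ for all $x\in\Y$.
\end{assumption}

\section{Algorithm}

\noindent The method of \cite{SinNec:25} reads as follows.

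\begin{algorithm}[H]
\caption{(SHAM)}
\begin{algorithmic}
\STATE Given $x_0\in\Y$, stepsizes $\alpha_k\in(0,1/L_f]$, $\beta\in(0,1)$ and $\gamma\in[0,1]$, repeat for $k\ge0$:
\begin{align*}
&u_k=x_k-\alpha_k\nabla f(x_k),\qquad v_k=\Pi_\Y(u_k),\qquad \tilde x_k=\gamma v_k+(1-\gamma)x_k,\\
&\text{draw } j_k\in[m],\text{ pick }\Delta_k\in\partial h_{j_k}(\tilde x_k),\text{ and set }\cL_k=\cL(h_{j_k};\tilde x_k;\Delta_k),\\
&z_k=(1-\beta)v_k+\beta\,\Pi_{\cL_k}(v_k),\qquad x_{k+1}=\Pi_\Y(z_k).
\end{align*}
\end{algorithmic}
\end{algorithm}

\noindent The points $x_k,v_k,\tilde x_k$ lie in $\Y$ and are determined by the history $\F=\{x_0,j_0,\dots,j_{k-1}\}$. The subgradient $\Delta_k$ may be any function of $\F$ and $j_k$. Each iterate takes finitely many values, so all expectations below are finite. Two conditions are imposed on the run of the algorithm.

\begin{assumption}\label{as:run}
There are $\rho\in(0,1]$ and $B_f>0$ such that, almost surely, for all $k\ge0$ and $j\in[m]$,
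\[
\mathbb{P}(j_k=j\mid\F)\ge\frac{\rho}{m}\qquad\text{and}\qquad\|\nabla f(x_k)\|\le B_f .
\]
\end{assumption}

\section{Convergence analysis of SHAM}

\noindent We use the constants
\[
\kappa=\frac{\rho}{mc^2B_h^2},\qquad \sigma=\frac{\kappa\beta(1-\beta)}{4},\qquad
B^2=B_f^2\left(\frac{1}{1-\beta}+\beta(1-\beta)(1-\gamma)^2\Big(1+\frac{\kappa}{2}\Big)\right),
\]
and the abbreviations $r_k=\E[\dist^2(x_k,\X^*)]$ and $D_k=\E[\dist^2(x_k,\X)]$. The only preliminary is the standard inequality for a relaxed projection.

\begin{lemma}\label{lem:proj}
Let $C$ be closed and convex, $y\in C$, $p\in\R^n$ and $\lambda\in[0,1]$. Then
\[
\|(1-\lambda)p+\lambda\Pi_C(p)-y\|^2\le\|p-y\|^2-\lambda(2-\lambda)\,\dist^2(p,C).
\]
In particular, $\|\Pi_C(p)-y\|\le\|p-y\|$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\noindent The next statement is the main recurrence, \cite[Theorem 4.5]{SinNec:25}.

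\begin{theorem}\label{th:main}
Under Assumptions \ref{as:f}--\ref{as:reg} and \ref{as:run}, the iterates of SHAM satisfy, for all $k\ge0$,
\begin{equation}\label{eq:main}
r_{k+1}+2\alpha_k\E[f(x_{k+1})-f^*]+\sigma D_{k+1}\le(1-\mu\alpha_k)r_k+\alpha_k^2B^2 .
\end{equation}
\end{theorem}

\begin{proof}
Drop the index $k$, write $x^+=x_{k+1}$, and put $a=\alpha B_f$, $d=\dist(v,\cL)$ and $\delta=\|v-\tilde x\|$. Since $\|u-x\|\le a$, $\|z-v\|=\beta d$ and $x,v\in\Y$, projecting $u$ and $z$ onto $\Y$ gives
\begin{equation}\label{eq:steps}
\|v-u\|\le a,\qquad \delta=(1-\gamma)\|v-x\|\le(1-\gamma)a,\qquad \|x^+-v\|\le\beta d .
\end{equation}
Since $\X\subseteq\Y\cap\cL$, Lemma \ref{lem:proj}, applied to each of the three projections, gives
\begin{equation}\label{eq:fejer}
\|x^+-y\|^2+\beta(2-\beta)d^2\le\|v-y\|^2\le\|u-y\|^2\qquad\forall y\in\X .
\end{equation}

\emph{Optimality.} Let $y=\Pi_{\X^*}(x)$. Use the upper bound of \eqref{eq:f} at $x^+$, the lower bound at $y$, and $\alpha L_f\le1$. As $\alpha\nabla f(x)=x-u$, completing the square yields
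\begin{align}
2\alpha(f(x^+)-f^*)&\le2\langle x-u,x^+-y\rangle+\|x^+-x\|^2-\mu\alpha\|x-y\|^2\nonumber\\
&=(1-\mu\alpha)\|x-y\|^2+\|x^+-u\|^2-\|u-y\|^2 .\label{eq:square}
\end{align}
By \eqref{eq:steps} and convexity of the square, $\|x^+-u\|^2\le(a+\beta d)^2\le a^2/(1-\beta)+\beta d^2$. Hence the sum of \eqref{eq:fejer} and \eqref{eq:square} gives
\begin{equation}\label{eq:opt}
\|x^+-y\|^2+2\alpha(f(x^+)-f^*)+\beta(1-\beta)d^2\le(1-\mu\alpha)\|x-y\|^2+\frac{a^2}{1-\beta}.
\end{equation}

\emph{Feasibility.} Let $i$ be the first index maximizing $h_j(\tilde x)$; it is determined by $\F$. On the event $j_k=i$, the inclusion $\Pi_\cL(v)\in\cL$ reads $h_i(\tilde x)\le\langle\Delta,\tilde x-\Pi_\cL(v)\rangle$, and the right side is at most $B_h(\delta+d)$. On this event, Assumption \ref{as:reg} therefore gives
\[
\dist(v,\X)\le\delta+\dist(\tilde x,\X)\le\delta+cB_h(\delta+d),
\]
and two uses of $(s+t)^2\le2s^2+2t^2$ give
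\[
\dist^2(v,\X)-2\delta^2\le4c^2B_h^2(\delta^2+d^2).
\]
The left side is determined by $\F$, the right side is always nonnegative, and the event has conditional probability at least $\rho/m$. Thus $\frac{\kappa}{4}(\dist^2(v,\X)-2\delta^2)\le\delta^2+\E[d^2\mid\F]$. Moreover, $\dist(x^+,\X)\le\dist(v,\X)$ by \eqref{eq:fejer}. With \eqref{eq:steps}, we obtain
\begin{equation}\label{eq:feas}
\frac{\kappa}{4}D_{k+1}\le\E[d^2]+\Big(1+\frac{\kappa}{2}\Big)(1-\gamma)^2a^2 .
\end{equation}
Add $\beta(1-\beta)$ times \eqref{eq:feas} to the expectation of \eqref{eq:opt}. The terms in $d^2$ cancel, and $\dist(x^+,\X^*)\le\|x^+-y\|$ gives \eqref{eq:main}.
\end{proof}

\noindent The iterates can be infeasible, so the gap in \eqref{eq:main} can be negative. It then cannot be discarded or given a smaller weight, as is done in the proofs of the rates in \cite{SinNec:25}. The next lemma removes this obstacle. Fix any $x^*\in\X^*$ and set
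\[
G=\|\nabla f(x^*)\|,\qquad \bar B^2=B^2+\frac{2G^2}{\sigma}.
\]

\begin{lemma}\label{lem:sign}
Under the assumptions of Theorem \ref{th:main}, for all $k\ge0$,
\begin{equation}\label{eq:pos}
r_{k+1}+2\alpha_k\E[(f(x_{k+1})-f^*)_+]+\frac{\sigma}{2}D_{k+1}\le(1-\mu\alpha_k)r_k+\alpha_k^2\bar B^2 .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\subsection{Convergence rates for a convex objective}

\noindent Define
\[
S_k=\sum_{t=0}^{k-1}\alpha_t,\qquad Q_k=\sum_{t=0}^{k-1}\alpha_t^2,\qquad \hat x_k=\frac{1}{S_k}\sum_{t=0}^{k-1}\alpha_tx_{t+1}.
\]

\begin{theorem}\label{th:convex}
Under the assumptions of Theorem \ref{th:main} with $\mu=0$, for all $k\ge1$,
\[
\E[f(\hat x_k)-f^*]\le\frac{r_0+B^2Q_k}{2S_k},\qquad
\E[\dist^2(\hat x_k,\X)]\le\frac{2Q_k}{\sigma S_k^2}\,(r_0+\bar B^2Q_k).
\]
\end{theorem}

\begin{proof}
Summing \eqref{eq:main} gives $2\sum_{t<k}\alpha_t\E[f(x_{t+1})-f^*]\le r_0+B^2Q_k$, and the first bound follows from convexity of $f$. Summing \eqref{eq:pos} gives $\frac{\sigma}{2}\sum_{t<k}D_{t+1}\le r_0+\bar B^2Q_k$. The second bound follows because, by convexity of $\dist(\cdot,\X)$ and the Cauchy--Schwarz inequality,
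\[
\dist^2(\hat x_k,\X)\le\frac{Q_k}{S_k^2}\sum_{t<k}\dist^2(x_{t+1},\X).\qedhere
\]
\end{proof}

\noindent The two stepsize rules of \cite{SinNec:25} are the following, for $k\ge1$.

\noindent\textbf{Choice} $(1)$: $\alpha_k=\alpha_0/(\sqrt{k+2}\,\ln(k+2))$. Here $S_k\ge k\alpha_k$ and $Q_k=\mathcal{O}(1)$.

\noindent\textbf{Choice} $(2)$: $\alpha_k=\alpha_0/\sqrt{k}$. Here $S_k\ge\alpha_0\sqrt{k}$ and $Q_k=\mathcal{O}(\ln k)$.

\noindent In both cases,
\[
\E[f(\hat x_k)-f^*]\le\mathcal{O}\Big(\frac{\ln k}{\sqrt{k}}\Big),\qquad
\E[\dist^2(\hat x_k,\X)]\le\mathcal{O}\Big(\frac{\ln^2k}{k}\Big).
\]
If the horizon $k$ is known, the constant stepsize $1/(L_f\sqrt{k})$ removes the logarithms.

The optimality bound is that of \cite[Theorem 4.6]{SinNec:25}, where $Q_k$ is misprinted as $\sum_{t=1}^k\alpha_t^2$. The feasibility bound claimed there is
\begin{equation}\label{eq:claimed}
\E[\dist^2(\hat x_k,\X)]\le\frac{\alpha_0}{\sigma S_k}\,(r_0+B^2Q_k),
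\end{equation}
which is false in general (Section V). However, Theorem \ref{th:convex} implies \eqref{eq:claimed} as soon as $2\bar B^2Q_k\le\alpha_0B^2S_k$. So \eqref{eq:claimed} does hold for all large $k$ whenever its right side tends to zero.

\subsection{Convergence rates for a strongly convex objective}

\noindent Let $\mu>0$. We exclude the trivial case in which $\Y$ is a single point, so that $\mu\le L_f$. The switching stepsize and the average of \cite{SinNec:25} are
\begin{equation}\label{eq:switch}
\alpha_k=\min\Big(\frac{1}{L_f},\frac{2}{\mu(k+1)}\Big),\qquad
\hat x_k=\frac{1}{\bar S_k}\sum_{t=k_0+1}^{k}(t+1)^2x_{t+1},
\end{equation}
where $k_0=\lfloor2L_f/\mu-1\rfloor$ and $\bar S_k=\sum_{t=k_0+1}^k(t+1)^2$. For $t\le k_0$ we have $\alpha_t=1/L_f$, so \eqref{eq:pos} and a geometric sum give
\[
r_{k_0+1}\le\Big(1-\frac{\mu}{L_f}\Big)^{k_0+1}r_0+\frac{\bar B^2}{\mu L_f}.
\]

\begin{theorem}\label{th:strong}
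Under the assumptions of Theorem \ref{th:main} with $\mu>0$ and the choices \eqref{eq:switch}, for all $k>k_0$,
\[
\E[f(\hat x_k)-f^*]\le\frac{3\mu C_k}{4(k+1)},\qquad
\E[\dist^2(\hat x_k,\X)]\le\frac{6C_k}{\sigma(k+1)^2},
\]
where $C_k=4\bar B^2/\mu^2+(k_0+1)^2r_{k_0+1}/(k-k_0)$.
\end{theorem}

\begin{proof}
For $t>k_0$ we have $\alpha_t=2/(\mu(t+1))$, hence $(t+1)^2(1-\mu\alpha_t)=t^2-1\le t^2$. Multiply \eqref{eq:pos} at step $t$ by $(t+1)^2$ and sum over $k_0<t\le k$:
\begin{equation}\label{eq:tele}
(k+1)^2r_{k+1}+\sum_{t=k_0+1}^k(t+1)^2\left(\frac{4\,\E[(f(x_{t+1})-f^*)_+]}{\mu(t+1)}+\frac{\sigma}{2}D_{t+1}\right)\le(k-k_0)C_k .
\end{equation}
All terms are nonnegative, so we may replace the denominator $\mu(t+1)$ by $\mu(k+1)$ and bound the two sums separately. It remains to apply Jensen's inequality to $f$ and to $\dist^2(\cdot,\X)$, and to use $\bar S_k\ge\int_{k_0+1}^{k+1}s^2\,ds\ge(k-k_0)(k+1)^2/3$.
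\end{proof}

\noindent By \eqref{eq:tele}, $r_k\to0$, so a subsequence of the iterates tends to $x^*$ almost surely. Hence $G\le B_f$ and $\bar B^2\le(1+2/\sigma)B^2$. Theorem \ref{th:strong} therefore gives the two rates of \cite[Theorem 4.8]{SinNec:25},
\begin{equation}\label{eq:orders}
\E[f(\hat x_k)-f^*]\le\mathcal{O}\Big(\frac{B^2}{\mu^2(k-k_0)}\Big),\qquad
\E[\dist^2(\hat x_k,\X)]\le\mathcal{O}\Big(\frac{B^2}{\sigma\mu^2(k^2+kk_0+k_0^2)}\Big),
\end{equation}
for all $k>k_0$. The implied constants depend on the problem data, including $\sigma$. Examples 2 and 3 below show that neither can be independent of $\sigma$.

\section{Examples}

\noindent The following examples explain each difference between our rate bounds and those printed in \cite{SinNec:25}. In all of them $\beta=1/2$, $\gamma=1$, $L_f=1$ and $x_0=x^*=0$, so $r_0=0$ and $B^2=2B_f^2$. The constraints are affine and $\Y$ is polyhedral. Thus Assumption \ref{as:reg} holds by Hoffman's theorem \cite{Hof:52}: the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation.

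\medskip
\noindent\textbf{Example 1} (the summation index). Let $\Y=\{(\xi,\eta):\eta\ge0\}$, $f=4\eta-\xi$, $m=1$, $h_1=\xi-\eta$ and $\alpha_0=1$. Then $v_0=(1,0)$, $x_1=(3/4,1/4)$ and $f(x_1)-f^*=1/4$. With $\sum_{t=1}^k\alpha_t^2$ in place of $Q_k$, the optimality bound at $k=1$ would be $B^2\alpha_1^2/2$, which fails for small $\alpha_1$.

\medskip
\noindent\textbf{Example 2} (the feasibility constants). Let $\Y=\R$, $h_1(x)=x$ and $h_j\equiv-1$ for $j\ge2$, with independent uniform sampling. Then $c=B_h=\rho=1$ and $\sigma=1/(16m)$. A point $v_t\ge0$ is halved with probability $1/m$ and is otherwise unchanged.

First take $f(x)=-x$ and $\alpha_t=1$, so $B_f=1$. Then $x_t\ge0$ and $\E[x_{t+1}]=(1-\frac{1}{2m})(\E[x_t]+1)$. Hence $\E[x_t]\to2m-1$, and for the average of Theorem \ref{th:convex},
\[
\E[\dist^2(\hat x_k,\X)]\ge(\E[\hat x_k])^2\to(2m-1)^2 .
\]
The right side of \eqref{eq:claimed} equals $32m$ with either summation index, so \eqref{eq:claimed} fails for $m\ge9$ and large $k$.

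Next take $f(x)=\frac12(x-1)^2$, $\mu=1$ and \eqref{eq:switch}. Then $x_t\in[0,1]$, so again $B_f=1$. For $t\ge1$, the numbers $w_t=t\,\E[x_t]$ satisfy $w_{t+1}=(1-\frac{1}{2m})(\frac{t-1}{t}w_t+2)$. Thus $w_t\to2(2m-1)$ and $k\,\E[\hat x_k]\to3(2m-1)$, which gives
\[
\liminf_{k\to\infty}\,k^2\,\E[\dist^2(\hat x_k,\X)]\ge9(2m-1)^2,
\]
whereas $B^2/(\sigma\mu^2)=32m$. In both cases the growth is of order $m^2$, as in Theorems \ref{th:convex} and \ref{th:strong}.

\medskip
\noindent\textbf{Example 3} (the strongly convex optimality constant). For $\omega\in(0,\pi/4)$, let
\[
n_{1,2}=(\mp\sin\omega,\cos\omega),\qquad e_{1,2}=(\cos\omega,\pm\sin\omega),\qquad b=(0,1/\sin\omega).
\]
Take $\Y=\R^2$, $m=2$, $h_j(x)=\langle n_j,x\rangle$, $f(x)=\frac12\|x-b\|^2$, $\mu=1$ and \eqref{eq:switch}. Each pair $(e_j,n_j)$ is orthonormal, $\langle b,e_1\rangle=1$ and $\langle b,e_2\rangle=-1$. Every run has $\|x_t\|\le\|b\|$, so we can take $B_f=2\|b\|$ for every sampling rule. If $j_t=j$ and $\langle n_j,x_t\rangle\ge0$, then
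\[
\langle e_j,x_{t+1}-b\rangle=(1-\alpha_t)\langle e_j,x_t-b\rangle,\qquad
\langle n_j,x_{t+1}\rangle=\tfrac12\langle n_j,(1-\alpha_t)x_t+\alpha_tb\rangle\ge0 .
\]
Let $k$ be a multiple of $5$ and $T=4k/5$. Consider the run with $j_t=1$ for $t<T$ and $j_t=2$ for $t\ge T$. Since $\alpha_0=1$, we get $x_t=e_1+\mathcal{O}(1/t)$ for $1\le t\le T$, and $\langle n_2,x_T\rangle\ge\sin2\omega>0$. Since $\prod_{s=T}^{t-1}(1-\alpha_s)=\frac{T(T-1)}{t(t-1)}$, we then get
\[
x_t=\Big((1+\cos2\omega)\frac{T^2}{t^2}-1\Big)e_2+\mathcal{O}\Big(2^{T-t}+\frac1k\Big),\qquad T\le t\le k+1 .
\]
Averaging with the weights $t^2$ shows that $\hat x_k\to0.512\,e_1+\zeta e_2$ as $k\to\infty$, where $\zeta=0.384(1+\cos2\omega)-0.488$. The gap at this limit is $\frac12\|0.512\,e_1+\zeta e_2\|^2-0.512+\zeta$, which tends to $0.081632$ as $\omega\to0$. So for a small fixed $\omega$ and all large $k$, this run has $f(\hat x_k)-f^*>0.08$.

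Now let each step choose the prescribed index with probability $1-\rho/2$ and the other one with probability $\rho/2$, as Assumption \ref{as:run} allows. For $\rho$ small enough, depending on $k$, we still have $\E[f(\hat x_k)-f^*]>0.08$. As $B$, $\mu$ and $k_0$ do not depend on $\rho$, the first bound in \eqref{eq:orders} cannot hold for all $k>k_0$ with a constant independent of $\rho$.

\section*{Appendix}

\noindent(1) \textit{Proof of Lemma \ref{lem:proj}:} Put $w=p-\Pi_C(p)$. The optimality condition $\langle w,\Pi_C(p)-y\rangle\ge0$ is equivalent to $\langle w,p-y\rangle\ge\|w\|^2$. Therefore
\[
\|p-\lambda w-y\|^2\le\|p-y\|^2-2\lambda\|w\|^2+\lambda^2\|w\|^2,
\]
which is the claim.

\medskip
\noindent(2) \textit{Proof of Lemma \ref{lem:sign}:} For $x\in\Y$, convexity of $f$ and optimality of $x^*$ over $\X$ give
\[
f(x)-f^*\ge\langle\nabla f(x^*),x-x^*\rangle\ge\langle\nabla f(x^*),x-\Pi_\X(x)\rangle\ge-G\,\dist(x,\X).
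\]
Consequently,
\[
2\alpha_k(f(x)-f^*)_+-2\alpha_k(f(x)-f^*)\le2\alpha_kG\,\dist(x,\X)\le\frac{\sigma}{2}\dist^2(x,\X)+\frac{2\alpha_k^2G^2}{\sigma}.
\]
Setting $x=x_{k+1}$, taking expectations and adding \eqref{eq:main} gives \eqref{eq:pos}.

\end{document}
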